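\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Learning Convex Sets from Their Chow Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A degree-$D$ polynomial threshold function is determined by its degree-$D$ Chow parameters, but an intersection of halfspaces in general is not. We ask how much of a convex set these parameters do determine under the Gaussian distribution on $\R^n$. For $\sqrt n\le D\le cn$ the worst-case error is $\tilde\Theta(\sqrt n/D)$. Every bounded function with the same degree-$D$ Chow parameters as a convex set is within $\tilde O(\sqrt n/D)$ of it, and two convex sets with identical parameters can be $\tilde\Omega(\sqrt n/D)$ apart. Up to logarithms, the upper bound is the square of the one given by Gaussian surface area.

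As an application, for $\eps\ge n^{-1/2}$ we learn arbitrary convex sets to error $O(\eta)+\eps$, under nasty noise of rate $\eta$, in time $2^{\tilde O(\sqrt n/\eps)}$. The exponent is optimal up to logarithmic factors. The best previous bound we know of is $2^{\tilde O(\sqrt n/\eps^2)}$, even without noise. The main tool is a structural result: smoothing a convex set and thresholding at $1/2$ recovers it with an error of second order in the smoothing scale, and this recovery is stable under $L_1$ perturbations.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The degree-$D$ Chow parameters of a function are its correlations with the polynomials of degree at most $D$. Diakonikolas, Kane and Stewart~\cite{DKS18} showed how to estimate them from adversarially corrupted examples, and used the estimates to learn two concept classes. For polynomial threshold functions (PTFs), they reconstruct the target from its parameters, relying on a robust form of Chow's theorem~\cite{Chow61}. For intersections of halfspaces, they observe that such a reconstruction is unavailable, and use the parameters only to locate the relevant subspace. That method gives nothing when the number of halfspaces is unrestricted and every direction is relevant. This suggests the following question:
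\begin{quote}
{\em How accurately do the degree-$D$ Chow parameters determine an intersection of arbitrarily many halfspaces, that is, a convex set?}
\end{quote}

There is a generic answer. By the surface area bounds of~\cite{Ball93,KOS08}, the indicator $\one_K$ of a convex set has Hermite weight $W=O(n^{1/4}/\sqrt D)$ above degree $D$. If $g:\R^n\to[0,1]$ has the same parameters and $w=\one_K-g$, then
\[
\|w\|_1=2\,\E[w\cdot(\one_K-1/2)]\le 2\|w\|_2\sqrt W\le 2\sqrt{\|w\|_1W},
\]
so $\|w\|_1=O(n^{1/4}/\sqrt D)$. This argument charges for the whole boundary of $K$, including its flat parts. Yet a halfspace is determined exactly at degree $1$, although its Hermite tail has order $1/\sqrt D$.

\paragraph{Overview of Our Results.}
We show that the flat parts of the boundary cost nothing, and that what remains has second order. The correct rate is $\tilde\Theta(\sqrt n/D)$. The reconstruction is efficient and tolerates nasty noise. It determines the sample and time complexity of PAC learning convex sets under the Gaussian distribution, up to logarithmic factors in the exponent, for $n^{-1/2}\le\eps\le c$.

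\subsection{Noise Model}

We use the nasty noise model of~\cite{BEK02}. First, $N$ independent points are drawn from $N(0,I)$ and labeled by $\one_K$. An adversary who sees all of them then replaces at most $\eta N$ labeled examples by arbitrary ones. The learner knows $\eta$ and receives the resulting {\em $\eta$-corrupted} sample. The error of a hypothesis is the Gaussian measure of the set on which it differs from $\one_K$.

\subsection{Previous Work}

Robust versions of Chow's theorem are known for halfspaces and PTFs~\cite{DDFS14,DKS18,DK19}. The reconstruction of convex bodies from their Lebesgue moments in a fixed dimension is studied in~\cite{KS16}. The recent work~\cite{Trunc26} uses low-degree moments of truncated Gaussians to find a polynomial vanishing on the boundary of the truncation set, when a low-degree one exists. We make no algebraic assumption on the boundary.

The closest work is that of Klivans, O'Donnell and Servedio~\cite{KOS08}. They learn convex sets in time $n^{O(\sqrt n/\eps^2)}$ without noise and $n^{O(\sqrt n/\eps^4)}$ agnostically, and prove a $2^{\Omega(\sqrt n)}$ lower bound. The agnostic exponent was lowered to $\tilde O(\sqrt n/\eps^2)$ in~\cite{PSW26}. Klivans, Stavropoulos, Tian and Vasilyan~\cite{KSTV25} showed that low-degree approximators also suffice under nasty noise, with the optimal constant in front of $\eta$. All of these algorithms approximate $\one_K$ itself by a polynomial, which requires degree $\Omega(1/\eps^2)$ even for a halfspace~\cite{DKPZ21}. The subspace methods of~\cite{DKS18,DIKZ25} are much faster for few halfspaces, but do not address general convex sets.

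We borrow several ideas. Lemma~\ref{lem:surface} follows Nazarov's proof of the surface area bound~\cite{Naz03}, and the integral appearing in it is, up to normalization, the total convex influence of~\cite{DNS}. Smoothing followed by thresholding is one step of the Merriman--Bence--Osher scheme~\cite{MBO92}, which is known to move a smooth boundary at second order. We need a high-dimensional form of this fact that assumes no smoothness and allows noise. Our outlier removal is in the spirit of~\cite{DKS18,KSTV25} and of the dense model theorem~\cite{TTV09}. The lower bounds use Nazarov's random polytopes, as does~\cite{KOS08}.

\subsection{Preliminaries}

Let $\gamma=N(0,I)$ on $\R^n$ and $Z\sim\gamma$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function on $\R$. Norms of functions are taken with respect to $\gamma$. We write $a\lesssim b$ for $a=O(b)$. All implied constants, as well as $c$ and $C$, are absolute, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(n/\eps)$. Throughout, $0<\eps\le1/2$ and $\Lambda=\ln(e/\eps)$.

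Let $(h_\alpha)$ be the orthonormal Hermite basis, and let $\Pi_D$ be the projection onto polynomials of degree at most $D$. The {\em degree-$D$ Chow distance} between $f$ and $g$ is $\|\Pi_D(f-g)\|_2$, as in~\cite{DKS18}. We use two smoothing operators,
\[
G_\sigma f(x)=\E f(x+\sigma Z),\qquad P_tf(x)=\E f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big).
\]
They are related by
\begin{equation}\label{eq:PG}
P_tf=G_\sigma[f(e^{-t}\,\cdot\,)]\qquad\text{when } e^{2t}=1+\sigma^2 .
\end{equation}
The operator $P_t$ is self-adjoint, preserves integrals, and multiplies $h_\alpha$ by $e^{-t|\alpha|}$.

We use three standard facts. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). The $r$-neighborhood of a set of Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+r)$ (isoperimetry). A polynomial $q$ of degree at most $D$ satisfies $\|q\|_4\le3^{D/2}\|q\|_2$ (hypercontractivity).

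\begin{definition}[Admissible Scale]
A number $\sigma>0$ is {\em $\eps$-admissible} if $\sigma\le\eps$ and $\sigma^2\sqrt{n\Lambda}\le\eps$.
\end{definition}

For $\eps\ge n^{-1/2}$, the second condition implies the first. For the same reason, the term $1/\eps^2$ in the statements below matters only when $\eps<n^{-1/2}$.

\subsection{Our Results}

Our first result is a Chow theorem for convex sets.

\begin{theorem}[Chow Parameters of Convex Sets]\label{thm:chow}
Let $K\subseteq\R^n$ be convex, let $g:\R^n\to[0,1]$, and let $\delta$ be the degree-$D$ Chow distance between $\one_K$ and $g$.
\begin{itemize}
\item[(i)] If $D\ge C\Lambda^3(\sqrt n/\eps+1/\eps^2)$, then $\|\one_K-g\|_1=O(\eps+\Lambda^{1/4}\sqrt\delta)$.
\item[(ii)] If $g$ is also the indicator of a convex set and $D\ge C\Lambda^{3/2}(\sqrt n/\eps+1/\eps^2)$, then $\|\one_K-g\|_1=O(\eps+\delta)$.
\end{itemize}
\end{theorem}

For $\delta=0$ and $D\le n$, this gives error $\tilde O(\sqrt n/D)$. That rate cannot be improved, even among convex sets.

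\begin{theorem}[Convex Sets with Identical Chow Parameters]\label{thm:twins}
Let $n$ be sufficiently large and $\sqrt n\le D\le cn$. There are convex sets $K,L\subseteq\R^n$ with the same degree-$D$ Chow parameters such that
\[
\gamma(K\triangle L)=\Omega\Big(\frac{\sqrt n}{D\log(n/D)}\Big).
\]
\end{theorem}

We make no claim of tightness for $D\gg n$, where the number of parameters is already exponential in $n$. Our algorithmic result is the following.

\begin{theorem}[Learning Convex Sets with Nasty Noise]\label{thm:learn}
There is an algorithm with the following guarantee, for some $D=O(\Lambda^{5/2}(\sqrt n/\eps+1/\eps^2))$. Given $(n+1)^{O(D)}$ $\eta$-corrupted examples labeled by a convex set, it runs in time $(n+1)^{O(D)}$ and outputs a degree-$D$ PTF that has error $O(\eta)+\eps$ with probability at least $9/10$.

Conversely, for large $n$ and $n^{-1/2}\le\eps\le c$, learning convex sets to error $\eps$ requires $2^{\Omega(\sqrt n/\eps)}$ labels, even with membership queries and without noise.
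\end{theorem}

The converse is a routine use of the construction in~\cite{Naz03,KOS08}, and we include it to show that the upper bound is tight. The algorithm and Theorem~\ref{thm:chow}(ii) rest on the next structural result.

\begin{theorem}[Robust Thresholding]\label{thm:threshold}
Let $K$ be convex, let $\sigma$ be $\eps$-admissible, and define $t$ by $e^{4t}=1+\sigma^2$. Then every $g\in L_1(\gamma)$ satisfies
\[
\gamma\big(K\,\triangle\,\{P_tg>1/2\}\big)=O\big(\|g-P_t\one_K\|_1+\eps\big).
\]
\end{theorem}

At the largest admissible scale, the general bound on $\|P_t\one_K-\one_K\|_1$ from surface area is only about $\sqrt\eps$. The gain comes from thresholding.

\begin{remark}
The dimension enters the proof of Theorem~\ref{thm:threshold} only through Lemmas~\ref{lem:surface} and~\ref{lem:dilate}, and likewise for Theorem~\ref{thm:chow}. If the convex sets depend on only $k$ directions, as an intersection of $k$ halfspaces does, then $n$ may be replaced by $k$ in the upper bounds on $D$.
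\end{remark}

\subsection{Our Techniques}

\paragraph{The Boundary Layer.}
Let $d$ be the signed distance to the boundary of $K$, positive inside. Comparison with a supporting halfspace gives $G_\sigma\one_K\le\Phi(d/\sigma)$. The measure of the parallel sets of $K$ is log-concave in the offset, and this shows that the two sides have the same integral up to a second-order term. Hence they are close in $L_1$. A similar comparison shows that the layer $\{|d|<\sigma\}$ consists, up to a second-order error, of straight segments normal to the boundary.

\paragraph{Reconstruction.}
Along one of these segments, the error made by smoothing is the Gaussian convolution of a nonnegative function, so its maximum is controlled by its average. An $L_1$ perturbation therefore moves the level set $\{P_tg=1/2\}$ only by a proportional amount. To compare $K$ with an arbitrary bounded function, we pass to a slightly smaller scale. There, Gaussian concentration makes $K$ look like a halfspace up to a thin slab, and Chow's argument applies locally.

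\paragraph{Nasty Noise.}
At degree $\sqrt n/\eps$, the estimation error guaranteed by~\cite{DKS18} is too large to be useful. We need instead an estimate of $P_t\one_K$ with $L_1$ error $O(\eta+\eps)$. We reweight the sample so that its positive examples have the moments of a bounded density. The inserted points form a nonnegative measure of mass at most $\eta$, and we control their effect by approximating the relevant test functions with squares of polynomials.

\subsection{Organization}

Section~\ref{sec:layer} analyzes the boundary layer. Section~\ref{sec:chow} proves Theorems~\ref{thm:threshold} and~\ref{thm:chow}. Section~\ref{sec:learn} gives the learning algorithm, and Section~\ref{sec:lower} proves both lower bounds.

\section{The Boundary Layer of a Convex Set}\label{sec:layer}

\subsection{Surface Estimates}

Let $P$ be a polyhedron with nonempty interior. Suppose that its $i$th facet has outer unit normal $\nu_i$, lies in the hyperplane $\nu_i\cdot x=b_i$, and has Gaussian surface measure $a_i$. Put
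\[
S(P)=\sum_ia_i,\qquad J(P)=\sum_ia_i(1+|b_i|).
\]

\begin{lemma}\label{lem:surface}
If $\sigma$ is $\eps$-admissible, then $\sigma^2S(P)^2\lesssim\sigma^2J(P)\lesssim\eps(\eps+\gamma(P))$.
\end{lemma}

\begin{proof}
The outer normal rays that start in the relative interiors of the facets are disjoint. Those from the $i$th facet cover measure $a_i\int_0^\infty e^{-b_ir-r^2/2}\,dr$. The integral is always $\Omega(1/(1+|b_i|))$, and it is $\Omega(1+|b_i|)$ when $b_i<0$. Therefore
\[
\sum_i\frac{a_i}{1+|b_i|}\lesssim1,\qquad\sum_{i:\,b_i<0}a_i|b_i|\lesssim1 .
\]
The first bound and Cauchy--Schwarz give $S^2\lesssim J$.

The divergence theorem gives $\sum_ia_ib_i=\int_P(n-|x|^2)\,d\gamma$. Let $m=\gamma(P)$. Since $\E e^{\lambda(n-|Z|^2)}\le e^{n\lambda^2}$ for $\lambda\ge0$, Jensen's inequality conditionally on $P$ bounds this integral by $2m\sqrt{n\ln(1/m)}$. Thus
\[
J=S+\sum_ia_ib_i+2\sum_{i:\,b_i<0}a_i|b_i|\lesssim\sqrt J+1+m\sqrt{n\ln(1/m)} .
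\]
Considering $m\ge\eps$ and $m<\eps$ separately, we get $J\lesssim1+(\eps+m)\sqrt{n\Lambda}$. Multiplying by $\sigma^2$ and using admissibility completes the proof.
\end{proof}

\begin{lemma}\label{lem:dilate}
For convex $K$ and $s\ge0$, we have $\gamma(K\triangle e^sK)\lesssim s\sqrt n$.
\end{lemma}

\begin{proof}
Each ray from the origin meets $K$ in an interval. On that ray, $K\triangle e^sK$ is therefore covered by two intervals of the form $[r,e^sr]$. The variable $\ln|Z|$ is independent of $Z/|Z|$, and its density is $O(\sqrt n)$ by Stirling's formula.
\end{proof}

\subsection{Decomposition into Prisms}

Let $K=\{x:\nu_i\cdot x\le c_i\text{ for }1\le i\le k\}$, where the $\nu_i$ are distinct unit vectors. Define
\[
d(x)=\min_i(c_i-\nu_i\cdot x),\qquad\Delta_\sigma=\Phi(d/\sigma)-G_\sigma\one_K .
\]
Since $K$ lies in the halfspace that attains the minimum, $\Delta_\sigma\ge0$.

\begin{definition}[Prism]
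Let $H=\{x:\nu\cdot x\le c_i\}$, with $\nu=\nu_i$, be one of the defining halfspaces, and let $Q\subseteq\partial H$. The set $T=\{y-s\nu:y\in Q,\ |s|<\sigma\}$ is a {\em $\sigma$-prism} if the following hold for each $y\in Q$:
\begin{itemize}
\item[(i)] $d(y-s\nu)=s$ for all $|s|<\sigma$;
\item[(ii)] the Gaussian density varies by a factor of at most $e^3$ on the segment $\{y-s\nu:|s|<\sigma\}$.
\end{itemize}
For $x\in T$, we write $y(x)$ for the midpoint of the segment that contains $x$.
\end{definition}

On such a prism, $\Phi(d/\sigma)=G_\sigma\one_H$, and hence
\begin{equation}\label{eq:delta}
\Delta_\sigma=G_\sigma\one_{H\setminus K}\qquad\text{on }T .
\end{equation}

\begin{proposition}[Flat Boundary Layer]\label{prop:layer}
Let $\sigma$ be $\eps$-admissible. Then:
\begin{itemize}
\item[(a)] $\|\Delta_\sigma\|_1\lesssim\eps$.
\item[(b)] There are finitely many disjoint $\sigma$-prisms that cover the layer $\{|d|<\sigma\}$ except for a set of measure $O(\eps)$.
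\end{itemize}
\end{proposition}

\begin{proof}
Let $K_s=\{d\ge-s\}$ and $F(s)=\gamma(K_s)$. The function $F$ is continuous, and $F'(s)=S(K_s)$ wherever $F(s)>0$. Since $d$ is concave, Pr\'ekopa's theorem shows that $F$ is log-concave. For a one-dimensional standard Gaussian $Z_1$, we have
\[
\int\Phi(d/\sigma)\,d\gamma=\Pr[d(Z)\ge\sigma Z_1]=\E F(\sigma Z_1),
\]
where $Z$ and $Z_1$ are independent.

{\em Case 1: $F(-\sigma)\le\eps$.} For $r\ge0$, Lemma~\ref{lem:surface} gives
\[
F(s+r\sigma)-F(s)\lesssim r\sqrt{\eps\,(\eps+F(s+r\sigma))}.
\]
It follows that $F(s+r\sigma)\le2F(s)+O((1+r^2)\eps)$. Taking $s=-\sigma$, we obtain $\E F(\sigma Z_1)\lesssim\eps$ and $F(\sigma)\lesssim\eps$. This proves (a), and it proves (b) with no prisms.

{\em Case 2: $F(-\sigma)>\eps$.} For $s\in\{-\sigma,0\}$, put $\beta_s=\sigma F'(s)/F(s)$. Lemma~\ref{lem:surface} and log-concavity give
\begin{equation}\label{eq:tangent}
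\beta_s^2F(s)\lesssim\eps,\qquad\beta_s\lesssim1,\qquad F(s+r\sigma)\le F(s)e^{\beta_sr}\quad\text{for all }r\in\R .
\end{equation}
In particular, $\E F(\sigma Z_1)\le F(0)e^{\beta_0^2/2}\le F(0)+O(\eps)$. On the other hand, Lemma~\ref{lem:dilate} gives
\[
\int G_\sigma\one_K\,d\gamma=\gamma\big(K/\sqrt{1+\sigma^2}\big)\ge F(0)-O(\eps).
\]
Subtracting proves (a).

For (b), let $P=K_{-\sigma}$. By~\eqref{eq:tangent}, the measure of the layer is
\[
F(\sigma)-F(-\sigma)\le F(-\sigma)\big(e^{2\beta_{-\sigma}}-1\big)\le2\sigma S(P)+O(\eps).
\]
For each facet of $P$ with $|b_i|\le1/\sigma$, let $T_i$ consist of the points $z+r\nu_i$ with $z$ in the relative interior of the facet and $0<r<2\sigma$. These sets are disjoint. For such a point and any $j$,
\[
c_j-\nu_j\cdot(z+r\nu_i)\ge\sigma-r ,
\]
with equality when $j=i$. Thus $d(z+r\nu_i)=\sigma-r$. The Gaussian density at $z+r\nu_i$ is $e^{-b_ir-r^2/2}$ times the density at $z$. So $T_i$ is a $\sigma$-prism, and
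\[
\gamma(T_i)=a_i\int_0^{2\sigma}e^{-b_ir-r^2/2}\,dr\ge2\sigma a_i-O\big(\sigma^2a_i(1+|b_i|)\big).
\]
Each omitted facet satisfies $2\sigma a_i\le2\sigma^2a_i|b_i|$. Hence the prisms have total measure at least $2\sigma S(P)-O(\sigma^2J(P))\ge2\sigma S(P)-O(\eps)$, which proves (b).
\end{proof}

The next lemma lets us replace the maximum of an error term along a segment by its average.

\begin{lemma}\label{lem:harnack}
Let $T$ be a $\sigma$-prism. Suppose that $E$ agrees on $T$ with a finite sum of functions $G_\tau\psi$, each with $\psi\ge0$ and $\tau\ge\sigma/2$. Let $E^*(y)=\sup_{|s|\le\sigma/2}E(y-s\nu)$. Then
\[
\int_TE^*(y(x))\,d\gamma(x)\lesssim\int_TE\,d\gamma .
\]
\end{lemma}

\begin{proof}
Let $k_\tau$ be the density of $N(0,\tau^2I)$. For $|a|\le\sigma/2\le\tau$ and any $w\in\R^n$,
\[
k_\tau(w+a\nu)+k_\tau(w-a\nu)=2k_\tau(w)e^{-a^2/(2\tau^2)}\cosh(a\,w\cdot\nu/\tau^2)\ge k_\tau(w).
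\]
Integrating against $\psi$ and averaging over $a$ gives $E^*(y)\lesssim\sigma^{-1}\int_{-\sigma}^\sigma E(y-s\nu)\,ds$. The claim follows from property (ii) of a prism and Fubini's theorem.
\end{proof}

\section{Recovering a Convex Set from Its Chow Parameters}\label{sec:chow}

In this section, we prove Theorems~\ref{thm:threshold} and~\ref{thm:chow}. Both statements are preserved when $\one_K$ is replaced by an $L_1$ limit, and every convex set is such a limit of polyhedra. We may therefore assume that $K$ is a polyhedron.

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $K'=e^{2t}K$, and let $d$ and $\Delta_\sigma$ refer to $K'$. By Lemma~\ref{lem:dilate}, $\gamma(K\triangle K')\lesssim\eps$, so it suffices to compare $\{P_tg>1/2\}$ with $K'$.

Put $w=g-P_t\one_K$. By~\eqref{eq:PG}, $P_tg=G_\sigma\one_{K'}+P_tw$. Consequently,
\[
|P_tg-\Phi(d/\sigma)|\le E:=\Delta_\sigma+P_t|w|,\qquad\|E\|_1\lesssim\eps+\|w\|_1 ,
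\]
where the second bound is Proposition~\ref{prop:layer}(a). Every misclassified point $x$ satisfies
\begin{equation}\label{eq:wrong}
E(x)\ge|\Phi(d(x)/\sigma)-1/2|\gtrsim\min\{1,|d(x)|/\sigma\}.
\end{equation}

We split the misclassified points into three groups. Those with $|d|\ge\sigma/2$ have measure $O(\|E\|_1)$, by Markov's inequality. Those with $|d|<\sigma/2$ that lie in none of the prisms of Proposition~\ref{prop:layer}(b) have measure $O(\eps)$.

For the remaining points, fix a prism $T$. By~\eqref{eq:PG}, $P_t|w|=G_\tau\psi$ with $\psi\ge0$ and $\tau^2=\sqrt{1+\sigma^2}-1\ge\sigma^2/4$. Together with~\eqref{eq:delta}, this shows that Lemma~\ref{lem:harnack} applies to $E$. By~\eqref{eq:wrong}, a misclassified point $y-s\nu$ with $|s|<\sigma/2$ has $|s|\lesssim\sigma E^*(y)$. Such points form an $O(E^*(y))$ fraction of the Gaussian measure of their segment. Their measure in $T$ is therefore
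\[
O\Big(\int_TE^*(y(x))\,d\gamma(x)\Big)=O\Big(\int_TE\,d\gamma\Big).
\]
Summing over the disjoint prisms completes the proof. \qed

\begin{proof}[Proof of Theorem~\ref{thm:chow}(ii)]
Let the second set be $L$. Take the largest $\eps$-admissible $\sigma$, so that $1/t\lesssim\sqrt{n\Lambda}/\eps+1/\eps^2$ and hence $e^{-tD}\le\eps$. Apply Theorem~\ref{thm:threshold} to $K$ and to $L$, both times with the function $P_t\one_L$. The triangle inequality gives
\[
\gamma(K\triangle L)\lesssim\|P_t(\one_K-\one_L)\|_2+\eps\le\delta+e^{-tD}+\eps\lesssim\delta+\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chow}(i)}

Set $R=8\sqrt\Lambda$ and $\eps_0=\eps/R$. Let $\sigma$ be the largest $\eps_0$-admissible scale, let $\tau=\sigma/R$, and define $t$ by $e^{2t}=1+\tau^2$. Then $1/t\lesssim\Lambda^2(\sqrt n/\eps+1/\eps^2)$, so the assumption on $D$ gives $e^{-tD/2}\le\eps^2/R$.

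Let $K'=e^tK$, and let $d,\Delta_\sigma,\Delta_\tau$ refer to $K'$. Define $\xi(x)=\one_{K'}(x)-g(e^{-t}x)$. Then $|\xi|\le1$, with $\xi\ge0$ on $K'$ and $\xi\le0$ off $K'$. By~\eqref{eq:PG},
\[
u:=G_\tau\xi=P_t(\one_K-g),\qquad\|\one_K-g\|_1=\int G_\tau|\xi|\,d\gamma .
\]
Put $U=|u|+\tau|\nabla u|$. Since $(1+\tau^2j)e^{-2tj}\lesssim e^{-tj}$ for all $j\ge0$, the Hermite expansion of $u$ gives
\begin{equation}\label{eq:U}
\|U\|_2\lesssim\delta+e^{-tD/2}\le\delta+\eps^2/R .
\end{equation}

The main step is a local form of Chow's argument.

\begin{lemma}\label{lem:local}
Let $x=y-s\nu$ lie in a $\sigma$-prism of $K'$, with $y=y(x)$ and $|s|\le\sigma/4$. Then
\[
G_\tau|\xi|(x)\lesssim R\,\Delta_\sigma(y)+\sqrt{R\,U(x)}+\eps .
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_\sigma(y)$. We may assume that $\Delta\le1/200$, since otherwise the claim is trivial. For $a>0$, consider the convex section
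\[
A_a=\{z\in\nu^\perp:y+\sigma(z-a\nu)\in K'\},
\]
and let $\gamma'$ be the Gaussian measure on $\nu^\perp$. By~\eqref{eq:delta}, $\Delta=\int_0^\infty(1-\gamma'(A_a))\phi(a)\,da$. As $\phi(1)\ge1/5$, the set of $a\in(0,1)$ with $\gamma'(A_a)<3/4$ has length at most $20\Delta$. We can therefore choose
\[
0<a_1\le20\Delta+e^{-R^2}\qquad\text{and}\qquad3/4\le a_2<1
\]
such that $\gamma'(A_{a_1})\ge3/4$ and $\gamma'(A_{a_2})\ge3/4$.

A closed convex set $A$ with $\gamma'(A)\ge3/4$ contains the ball of radius $2/3$ about the origin, because every halfspace containing $A$ does. Hence $RA=A+(R-1)A$ contains the $\frac23(R-1)$-neighborhood of $A$. Isoperimetry then gives $\gamma'(RA)\ge\Phi(2R/3)\ge1-e^{-R^2/8}$.

Let $X=x+\tau Z$, let $Z'$ be the projection of $Z$ onto $\nu^\perp$, and let $\lambda=s/\tau-\nu\cdot Z$. Then
\[
X=y+\sigma\big(Z'/R-(\lambda/R)\nu\big),
\]
and $X\in H$ if and only if $\lambda\ge0$. The variable $\lambda$ is Gaussian, with variance $1$ and mean at most $R/4$ in absolute value. Let $\mathcal B$ be the event that $Z'\notin RA_{a_1}\cap RA_{a_2}$ or $\lambda>3R/4$. Then $\Pr[\mathcal B]\le3e^{-R^2/8}$. Outside $\mathcal B$, convexity shows that $X\in K'$ whenever $\lambda\ge Ra_1$. Therefore
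\[
\E\big[\lambda\,\one_{H\setminus K'}(X)\big]\le(Ra_1)^2+\E[|\lambda|\one_{\mathcal B}]\lesssim R^2\Delta^2+Re^{-R^2/16}\lesssim R^2\Delta^2+\eps^2 .
\]

The product $\lambda\xi(X)$ is nonnegative unless $X\in H\setminus K'$. Moreover,
\[
\E[\lambda\xi(X)]=(s/\tau)\,u(x)-\tau\,\nu\cdot\nabla u(x)\le R\,U(x).
\]
Combining these facts,
\[
\E|\lambda\xi(X)|\le\E[\lambda\xi(X)]+2\,\E\big[\lambda\,\one_{H\setminus K'}(X)\big]\lesssim R\,U(x)+R^2\Delta^2+\eps^2 .
\]
Finally, for every $r>0$ we have
\[
\E|\xi(X)|\le\Pr[|\lambda|\le r]+\E|\lambda\xi(X)|/r\le r+\E|\lambda\xi(X)|/r .
\]
Optimizing over $r$ proves the lemma.
\end{proof}

We now integrate $G_\tau|\xi|$ over three regions, using the prisms given by Proposition~\ref{prop:layer} for $K'$, $\sigma$ and $\eps_0$.

The first region consists of the points of the prisms with $|d|\le\sigma/4$. By Lemma~\ref{lem:local}, Lemma~\ref{lem:harnack} applied to $\Delta_\sigma$, and~\eqref{eq:U}, it contributes
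\[
O\big(R\|\Delta_\sigma\|_1+\sqrt{R\|U\|_1}+\eps\big)=O\big(\eps+\sqrt{R\delta}\big).
\]
The second region is the rest of $\{|d|\le\sigma/4\}$. It has measure $O(\eps_0)$, and $G_\tau|\xi|\le1$.

The third region is $\{|d|>\sigma/4\}$. We have $|\xi|\le-\xi+2\cdot\one_{K'}$ and $|\xi|\le\xi+2(1-\one_{K'})$. Using the first inequality where $d<0$ and the second where $d>0$, we get
\[
G_\tau|\xi|\le|u|+2\Phi(-R/4)+2\Delta_\tau .
\]
Since $\tau$ is also $\eps_0$-admissible, this region contributes $O(\delta+\eps)$. As $\delta\le1$, the total is $O(\eps+\Lambda^{1/4}\sqrt\delta)$. \qed

\section{Learning Convex Sets with Nasty Noise}\label{sec:learn}

In this section, we prove the upper bound in Theorem~\ref{thm:learn}. It suffices to achieve error $O(\eta+\eps)$ and then rescale $\eps$.

Let $\sigma$ be the largest $\eps$-admissible scale, and let $e^{4t}=1+\sigma^2$. Set
\[
j_0=\lceil2\Lambda\rceil,\qquad D=\lceil j_0\Lambda/t\rceil,\qquad\zeta=3^{-D}\eps .
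\]
Let $\Psi(x)\in\R^M$ be the vector of all $h_\alpha(x)$ with $|\alpha|\le2D$, and let $N=\lceil CM/\zeta^2\rceil$. Then $D$ has the size stated in the theorem, and $N=(n+1)^{O(D)}$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm} {\tt Learn-Convex-Set}
\begin{enumerate}
\item Take $N$ $\eta$-corrupted examples $(x_i,y_i)$ with $y_i\in\{0,1\}$. Generate $N$ independent points $z_i\sim\gamma$.
\item Over $w,w'\in[0,1]^N$ with $\sum_i(1-w_i)\le\eta N$, minimize
\[
\Big\|\frac1N\sum_iw_iy_i\Psi(x_i)-\frac1N\sum_iw'_i\Psi(z_i)\Big\|_2
\]
to additive accuracy $\zeta$.
\item Let $\displaystyle g=\sum_{|\alpha|\le D}e^{-t|\alpha|}\Big(\frac1N\sum_iw_iy_ih_\alpha(x_i)\Big)h_\alpha$.
\item Return the indicator of $\{P_tg>1/2\}$.
\end{enumerate}}}
\medskip

Step 2 is a convex quadratic program, so the running time is $(n+1)^{O(D)}$. The output is a degree-$D$ PTF. By Theorem~\ref{thm:threshold}, its correctness follows from the next statement.

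\begin{proposition}\label{prop:estimate}
With probability at least $9/10$, we have $\|g-P_t\one_K\|_1\le4\eta+O(\eps)$.
\end{proposition}

We first show that the test functions arising in the proof are close to squares.

\begin{lemma}\label{lem:square}
Let $|\chi|\le1$ and $p=\Pi_DP_t\chi$. There are polynomials $q$ and $r$, of degrees at most $D$ and $2D$, such that $2+p=q^2+r$, $\|r\|_1\lesssim\eps$ and $\|r\|_2\lesssim3^D$.
\end{lemma}

\begin{proof}
Let $\tau^2=e^{2t}-1$. For independent Gaussian vectors $Z_1,\dots,Z_j$,
\[
(P_t\chi)^j(x)=\E\prod_{i=1}^j\chi\big(e^{-t}(x+\tau Z_i)\big).
\]
Their average $\bar Z\sim N(0,I/j)$ is independent of the differences $Z_i-\bar Z$. Integrating out the differences shows that $(P_t\chi)^j=G_{\tau/\sqrt j}\,\psi$ for some $\psi$ with $|\psi|\le1$. By~\eqref{eq:PG}, this is $P_s$ applied to a function bounded by $1$, where $2s=\ln(1+\tau^2/j)\ge2t/j$. Hence
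\[
\|(I-\Pi_D)(P_t\chi)^j\|_2\le e^{-tD/j}.
\]

Let $f=\sqrt{2+P_t\chi}$ and $q=\Pi_Df$. The $j$th Taylor coefficient of $\sqrt{2+z}$ has absolute value at most $\sqrt2\cdot2^{-j}$. Splitting the series at $j_0$ gives
\[
\|f-q\|_2\le\sqrt2\big(e^{-tD/j_0}+2^{-j_0}\big)\lesssim\eps .
\]
Put $r=2+p-q^2=(p-P_t\chi)+(f-q)(f+q)$. Then $\|r\|_1\lesssim\eps$ by Cauchy--Schwarz. Hypercontractivity gives $\|r\|_2\le3+\|q\|_4^2\lesssim3^D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
Let $\hat\gamma$ be the empirical distribution of the $N$ points before corruption, and let $\hat\gamma_z$ be that of the $z_i$. We write $\mu(f)$ for $\int f\,d\mu$.

Let $\omega$ be $1$-Lipschitz with $\omega(0)=0$. Symmetrization and the contraction principle~\cite[Theorem 4.12]{LT91} give
\[
\E\sup_{\deg r\le2D,\ \|r\|_2\le1}|\hat\gamma(\omega(r))-\gamma(\omega(r))|\le\frac4N\,\E\Big\|\sum_i\pm\Psi(z_i)\Big\|_2\le4\sqrt{M/N},
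\]
where the signs are independent and uniform. The same bound holds for $\hat\gamma_z$. Also, $\E\|\hat\gamma(\one_K\Psi)-\gamma(\one_K\Psi)\|_2^2\le M/N$. By Markov's inequality, with probability at least $9/10$ all of these deviations are at most $\zeta$ for the three functions $\omega(a)=a_+$, $|a|$ and $(|a|-1)_+$. We condition on this event.

{\em The value of the program.} The set $\{\frac1N\sum_iw'_i\Psi(z_i):w'\in[0,1]^N\}$ has support function $\hat\gamma_z(r_+)$ in the direction given by the Hermite coefficients of $r$. The analogous set for the points before corruption has support function $\hat\gamma(r_+)$. These two convex sets are therefore within Hausdorff distance $2\zeta$. Taking $w$ to be the indicator of the uncorrupted examples shows that the optimum in Step 2 is at most $2\zeta$. Let $\mu=\frac1N\sum_iw_iy_i\delta_{x_i}$, with the weights found by the algorithm. For every $r$ of degree at most $2D$, we then have
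\begin{equation}\label{eq:dense}
|\mu(r)|\le\hat\gamma_z(|r|)+3\zeta\|r\|_2\le\|r\|_1+4\zeta\|r\|_2 .
\end{equation}

{\em The error of the estimate.} Write $\mu=\one_K\hat\gamma-\mu_-+\mu_+$. Here $\mu_+\ge0$ comes from the inserted examples and has mass at most $\eta$. The measure $\mu_-$ accounts for the deleted and downweighted examples. It satisfies $0\le\mu_-\le\one_K\hat\gamma$ and has mass at most $2\eta$.

Fix $\chi$ with $|\chi|\le1$, and let $p=\Pi_DP_t\chi$. Then $\gamma(g\chi)=\mu(p)$, $\|p\|_2\le1$ and $\|p-P_t\chi\|_2\le\eps$. The first two parts of $\mu$ satisfy
\begin{align*}
\hat\gamma(\one_Kp)&=\gamma(\one_Kp)\pm\zeta=\gamma(\chi\,P_t\one_K)\pm O(\eps),\\
|\mu_-(p)|&\le2\eta+\hat\gamma\big((|p|-1)_+\big)\le2\eta+O(\eps).
\end{align*}
For the third part, take $q$ and $r$ from Lemma~\ref{lem:square}. Since $0\le\mu-\mu_+\le\hat\gamma$, inequality~\eqref{eq:dense} gives
\[
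|\mu_+(r)|\le|\mu(r)|+\hat\gamma(|r|)\le2\|r\|_1+5\zeta\|r\|_2\lesssim\eps .
\]
As $\mu_+(q^2)\ge0$, we obtain $\mu_+(p)\ge-2\eta-O(\eps)$. Applying this to $-\chi$ as well gives $|\mu_+(p)|\le2\eta+O(\eps)$.

Thus $|\gamma(\chi\cdot(g-P_t\one_K))|\le4\eta+O(\eps)$ for all $\chi$ with $|\chi|\le1$, which is the claim.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we prove Theorem~\ref{thm:twins} and the converse in Theorem~\ref{thm:learn}. Both use the following family of halfspaces.

\begin{lemma}\label{lem:caps}
Let $n$ be large and $\sqrt n\le\theta^2\le n/4$. There are vectors $v_1,\dots,v_N$ such that the disjoint sets
\[
V_i=\{x:v_i\cdot x>\theta\sqrt n,\ \text{and } v_j\cdot x\le\theta\sqrt n\text{ for all }j\ne i\}
\]
satisfy $W:=\sum_i\gamma(V_i)\gtrsim\sqrt n/\theta^2$ and $\max_i\gamma(V_i)\le e^{-\theta^2/8}$.
\end{lemma}

\begin{proof}
Let $N=\lfloor1/\Phi(-\theta)\rfloor$, and draw the $v_i$ independently from $\gamma$. The shell $\sqrt n(1-\theta^{-2})\le|x|\le\sqrt n$ has width $\sqrt n/\theta^2\le1$, so its measure is $\Omega(\sqrt n/\theta^2)$. For $x$ in the shell, the events $v_i\cdot x>\theta\sqrt n$ are independent. Their common probability lies between $\Phi(-\theta-2/\theta)$ and $\Phi(-\theta)$, and hence between $\Omega(1/N)$ and $1/N$. Exactly one of them occurs with probability $\Omega(1)$. Therefore $\E W\gtrsim\sqrt n/\theta^2\ge4/\sqrt n$.

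The probability that $|v_i|>2\sqrt n$ for some $i$ is at most $Ne^{-n/2}=o(n^{-1/2})$. Since $W\le1$, some outcome has $W\gtrsim\sqrt n/\theta^2$ and $|v_i|\le2\sqrt n$ for all $i$. For that outcome, $\gamma(V_i)\le\Phi(-\theta/2)\le e^{-\theta^2/8}$.
\end{proof}

For $s\in[0,1]^N$, define the convex set
\[
K(s)=\{x:s_i\,v_i\cdot x\le\theta\sqrt n\text{ for all }i\}.
\]
Its indicator depends continuously on $s$ in $L_2(\gamma)$. Whatever the other coordinates are, $V_i\subseteq K(s)$ when $s_i=0$, and $V_i\cap K(s)=\emptyset$ when $s_i=1$.

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
The number of Chow parameters is $M=\binom{n+D}{D}$, and $2^D\le M\le(2en/D)^D$. Take $\theta^2=8\ln(Mn)$. If $c$ is small enough, then $\sqrt n\le\theta^2\le n/4$, and $\theta^2\lesssim D\log(n/D)$. Any $M$ of the sets $V_i$ have total measure at most $1/n\le W/2$. In particular, $N>M$.

Identify the unit sphere $\mathbb S^M\subset\R^{M+1}$ with the univariate polynomials $q$ of degree at most $M$ whose coefficient vector has norm $1$. Each such $q$ has at most $M$ roots. So the $(M+1)$st smallest of the numbers $|q(1)|,\dots,|q(N)|$ is a positive continuous function of $q$. By compactness, it is bounded below by some $\kappa>0$. Let $s_i(q)$ be the point of $[0,1]$ nearest to $\frac12+q(i)/\kappa$. The map $q\mapsto s(q)$ is continuous and satisfies $s_i(-q)=1-s_i(q)$. Moreover, all but at most $M$ coordinates of $s(q)$ lie in $\{0,1\}$.

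Map $q$ to the vector of Chow parameters of $K(s(q))$, which lies in $\R^M$. By the Borsuk--Ulam theorem, this map takes the same value at some pair $\pm q$. Let $K=K(s(q))$ and $L=K(s(-q))$. For every $i$ with $s_i(q)\in\{0,1\}$, we have $V_i\subseteq K\triangle L$. Hence $\gamma(K\triangle L)\ge W/2\gtrsim\sqrt n/(D\log(n/D))$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:learn}]
Take $\theta^2=c_1\sqrt n/\eps$, where the constant $c_1\le1/4$ is small enough that $W\ge4\eps$. Lemma~\ref{lem:caps} applies when $n^{-1/2}\le\eps\le c_1$. Let the target be $K(s)$, for $s$ uniform in $\{0,1\}^N$.

For a fixed hypothesis, the errors on the sets $V_i$ are independent random variables. The $i$th one lies in $[0,\gamma(V_i)]$ and has mean $\gamma(V_i)/2$. Since $\sum_i\gamma(V_i)^2\le We^{-\theta^2/8}$, Hoeffding's inequality shows that the total error is at most $W/4$ with probability at most $\exp(-We^{\theta^2/8}/8)$.

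Once its random bits and its unlabeled examples are fixed, a learner that sees $m$ labels can output at most $2^m$ hypotheses. By a union bound, succeeding with probability $2/3$ requires $m\gtrsim We^{\theta^2/8}=2^{\Omega(\sqrt n/\eps)}$.
\end{proof}

\begin{thebibliography}{KSTV25}

\bibitem[Bal93]{Ball93}
K.~Ball. The reverse isoperimetric problem for Gaussian measure. {\em Discrete \& Computational Geometry}, 10, 1993.

\bibitem[BEK02]{BEK02}
N.~Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. {\em Theoretical Computer Science}, 288(2), 2002.

\bibitem[Cho61]{Chow61}
C.~K. Chow. On the characterization of threshold functions. In {\em FOCS}, 1961.

\bibitem[DDFS14]{DDFS14}
A.~De, I.~Diakonikolas, V.~Feldman, and R.~A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. {\em J. ACM}, 61(2), 2014.

\bibitem[DIKZ25]{DIKZ25}
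I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

\bibitem[DK19]{DK19}
I.~Diakonikolas and D.~M. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). In {\em STOC}, 2019.

\bibitem[DKPZ21]{DKPZ21}
I.~Diakonikolas, D.~M. Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In {\em COLT}, 2021.

\bibitem[DKS18]{DKS18}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Learning geometric concepts with nasty noise. In {\em STOC}, 2018. arXiv:1707.01242.

\bibitem[DNS21]{DNS}
A.~De, S.~Nadimpalli, and R.~A. Servedio. Convex influences. arXiv:2109.03107, 2021.

\bibitem[KOS08]{KOS08}
A.~Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. In {\em FOCS}, 2008.

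\bibitem[KS21]{KS16}
A.~Kousholt and J.~Schulte. Reconstruction of convex bodies from moments. {\em Discrete \& Computational Geometry}, 65, 2021.

\bibitem[KSTV25]{KSTV25}
A.~Klivans, K.~Stavropoulos, K.~Tian, and A.~Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. 2025.

\bibitem[LT91]{LT91}
M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem[MBO92]{MBO92}
B.~Merriman, J.~Bence, and S.~Osher. Diffusion generated motion by mean curvature. UCLA CAM Report, 1992.

\bibitem[Naz03]{Naz03}
F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In {\em Geometric Aspects of Functional Analysis}, Springer, 2003.

\bibitem[PSW26]{PSW26}
L.~Pesenti, L.~Slot, and M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. Preprint, 2026.

\bibitem[Tru26]{Trunc26}
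A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

\bibitem[TTV09]{TTV09}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In {\em CCC}, 2009.

\end{thebibliography}

\end{document}
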